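\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bin}{\{0,1\}}
\newcommand{\detect}{\mathsf{detect}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\guess}{\mathsf{guess}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{A Simple Proof of Perfectly Secure Message Transmission\\
by Public Discussion against Timid Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure Message Transmission (SMT) asks for the private and reliable delivery of a message
over $n$ channels, up to $t$ of which belong to an adversary.
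Fujita, Koshiba, and Yasunaga studied rational ``timid'' adversaries, who gain from a failed
transmission and lose from being detected.
Their main theorem says that, given an authentic public channel and hash values that are long
enough relative to the adversary's utilities, a three-round protocol of Shi et al.\ is
perfectly secure against such an adversary for every $t<n$.

First, we give a short, self-contained proof for the same protocol.
We bound the adversary's payoff by a linear function of the fraction of its forgeries that are
accepted, and take one expectation.

Next, we show that the hash length in the original statement is too small for some utilities,
already when $t=2$, so the statement needs a correction.
Our theorem proves it for every choice of parameters for which it is true.
The proof also extends to several non-cooperating timid adversaries who together hold all $n$
channels, each of them fewer than $n$.
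\end{abstract}

\section{Introduction}

Two parties who share no key can still communicate with information-theoretic security if they
are joined by several channels and the adversary does not hold too many of them.
Dolev et al.~\cite{DDWY93} formalized this task as Secure Message Transmission (SMT).
With $t$ corrupted channels among $n$, they showed that perfect privacy and perfect reliability
together require $t<n/2$.
An authentic public channel does not remove this barrier~\cite{FW00}.
It does allow every $t<n$ if a small probability of failure is accepted~\cite{FW00,GO08},
and Shi, Jiang, Safavi-Naini, and Tuhin~\cite{SJST11} achieved this in three rounds.
We call their construction the SJST protocol.

Another way around such barriers is to give the adversary preferences, as Groce et
al.~\cite{GKTZ12} did for Byzantine agreement.
Fujita, Koshiba, and Yasunaga~\cite{FKY} took this approach to SMT.
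Their \emph{timid} adversary receives $u_1$ for an undetected failure of the transmission,
$u_2$ for an undetected success, $u_3$ for a detected failure, and $u_4$ for a detected success,
where $u_1>u_2>u_4$ and $u_1>u_3>u_4$.
A protocol is perfectly secure against it if some harmless strategy maximizes its utility.

Their main theorem~\cite[Theorem~4]{FKY} asserts that the SJST protocol is secure in this sense
for every $t<n$, provided that the length $\ell$ of its hash values satisfies
\begin{equation}\label{eq:old}
\ell\ \ge\ \max\left\{1+\log_2 t+\log_2\frac{u_3-u_4}{u_2-u_4-\alpha},\
1+\frac1t\log_2\frac{u_1-u_3}{\alpha}\right\}
\end{equation}
for some $\alpha\in(0,u_2-u_4)$.
The proof puts the adversary into a normal form in three steps, computes the probabilities of
three events from the independence of the hash functions, and divides the available slack
between two error terms by means of $\alpha$.
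In this work, we replace these steps with one linear inequality.

\subsection{Our Results}

Let $p$ be the largest probability with which a forged key passes the hash test of the SJST
protocol. The hash families used in~\cite{FKY} have $p\le 2^{1-\ell}$.
We prove that the protocol, with its public channel, is perfectly secure against a timid
adversary on $t<n$ channels whenever
\begin{equation}\label{eq:new}
p\cdot\max\{\,u_1-u_4,\ t(u_3-u_4)\,\}\ \le\ u_2-u_4 .
\end{equation}
The argument is as follows. Call the maximum $C$.
If the adversary makes $s\ge1$ forgeries and $X$ of them pass, its payoff is at most
$u_4+CX/s$. The fraction $X/s$ has mean at most $p$, so tampering is worth at most
$u_4+pC\le u_2$.
This treats all strategies at once, and it needs neither a normal form, nor independence between
the hash functions, nor an auxiliary parameter.

Condition~\eqref{eq:new} differs from~\eqref{eq:old}, and some change is unavoidable:
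\emph{the theorem with condition~\eqref{eq:old} is false as stated}.
Its proof assumes that exactly $t$ channels are altered, whereas altering only one can pay more.
We give a counterexample with $n=3$ and $t=2$.
We then show that our theorem loses nothing: whenever~\eqref{eq:old} holds and the protocol is
secure, \eqref{eq:new} holds too.
Our theorem also implies the original statement with the factor $1/t$ deleted.
Table~\ref{tb:results} lists these results.

\begin{table}[t]
\centering
\caption{Conditions for Security of the SJST Protocol
(Timid Adversary, $1\le t<n$, $p\le2^{1-\ell}$)}\label{tb:results}
\medskip
\begin{tabular}{lll}\hline
\textbf{Condition} & \textbf{Status} & \textbf{Reference}\\\hline
\eqref{eq:new} & Sufficient & Theorem~\ref{thm:main}\\
$p(u_1-u_4)\le u_2-u_4$ & Necessary & Theorem~\ref{thm:nec}\\
\eqref{eq:old} & Not sufficient in general & Section~\ref{sec:imp}\\
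\eqref{eq:old} and $p(u_1-u_4)\le u_2-u_4$ & Sufficient & Corollary~\ref{cor:full}\\
\eqref{eq:old} with the factor $1/t$ deleted & Sufficient & Corollary~\ref{cor:full}\\\hline
\end{tabular}
\end{table}

Finally, we treat two companion results of~\cite{FKY}.
The SJST protocol remains secure against several non-cooperating timid adversaries, each on
fewer than $n$ channels and each satisfying~\eqref{eq:new} (Theorem~\ref{thm:mult}).
For a strictly timid adversary on $t<n$ channels who does not see the receiver's verdict, we
verify directly that one round over a large enough field suffices, without a public channel
(Theorem~\ref{thm:strict}).
The other protocols of~\cite{FKY}, which are based on cheater-identifiable secret sharing, are
outside our scope.

\subsection{Related Work}

The model and the main theorem are due to Fujita, Koshiba, and Yasunaga~\cite{FKY}, following
the preliminary papers~\cite{FK17,FYK18,YK19}. Our statements about~\cite{FKY} refer to its arXiv
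version. We know of no proof of the theorem other than theirs.
The three cases in which we check our inequality correspond to the three events in their proof.
Our contribution is the linear bound, which makes it unnecessary to compute the probabilities of
these events, together with the resulting correction.

The protocol and its privacy are due to Shi et al.~\cite{SJST11}, and its hash test goes back to
Wegman and Carter~\cite{WC81}. We prove the properties that we use.
The code in Theorem~\ref{thm:strict} is the algebraic manipulation detection code of Cramer et
al.~\cite{CDFPW08}, which~\cite{FKY} also uses; we claim no new idea for that theorem.

Weighing a small chance of successful cheating against a likely loss is a standard step in
rational cryptography, beginning with Halpern and Teague~\cite{HT04}.
Aumann and Lindell~\cite{AL10} considered adversaries who fear being caught in multiparty
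computation, and Yamashita and Yasunaga~\cite{YY23} carried the timid model over to broadcast.

\subsection{Organization}

Sections~\ref{sec:smt} and~\ref{sec:game} fix the model.
Section~\ref{sec:pd} contains the whole proof of the main theorem, and
Section~\ref{sec:strict} treats the one-round protocol.
Section~\ref{sec:imp} gives the necessary condition and the comparison with~\eqref{eq:old}.
Section~\ref{sec:mult} deals with several adversaries, and Section~\ref{sec:concl} concludes.

\section{Secure Message Transmission}\label{sec:smt}

A sender $\calS$ holds a message $m$ from a finite set $\calM$ and is joined to a receiver
$\calR$ by $n$ channels. Communication is synchronous: one round is complete before the next
begins. A \emph{$t$-adversary} $\calA$ has unlimited computing power and corrupts at most $t$
channels, possibly adaptively. It reads what is sent on them and may then replace or block it.
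In SMT \emph{by public discussion} there is also a public channel, which $\calA$ can read but
cannot disturb. The \emph{view} of $\calA$ consists of its coins and everything it reads.
We write $M_R$ for the output of $\calR$.

\begin{definition}
A protocol is \emph{perfect against $\calA$} if it has the following properties.
\begin{itemize}
\item \emph{Privacy}: for every value of the coins of $\calA$, the distribution of the view does
not depend on $m$.
\item \emph{Reliability}: for every $m$, we have $M_R=m$ with probability $1$.
\end{itemize}
\end{definition}

\section{SMT against a Single Rational Adversary}\label{sec:game}

We follow the definitions of~\cite{FKY}.

\paragraph{The SMT Game.}
The protocol is run on a uniformly random $m\in\calM$, after which $\calA$ outputs a guess
$M_A\in\calM$ computed from its view. The outcome consists of three bits:
$\guess$ indicates that $M_A=m$, $\suc$ indicates that $M_R=m$, and $\detect$ indicates that
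$\calS$ or $\calR$ announced ``DETECT.''
For a function $U\colon\bin^3\to\mathbb{R}$, the \emph{utility} of $\calA$ is
$u(\calA,U)=\E[U(\guess,\suc,\detect)]$.

\begin{definition}\label{def:sec}
A protocol is \emph{perfectly secure against a rational $t$-adversary with utility function $U$}
if it is perfect against some $t$-adversary $\calB$ such that $u(\calA,U)\le u(\calB,U)$ for all
$t$-adversaries $\calA$.
\end{definition}

The \emph{random guessing} adversary alters nothing and outputs a uniformly random element of
$\calM$. It plays the role of $\calB$ in our proofs.

\subsection*{Timid Adversaries}

We call $U$ \emph{timid} if it is strictly decreasing in $\suc$ and in $\detect$ when the other
two bits are fixed. It is \emph{strictly timid} if, in addition, $U(g,1,0)>U(g,0,1)$ for
$g\in\bin$. Averaging over a blind guess, we set
\[
\bar U(a,b)=\frac1{|\calM|}\,U(1,a,b)+\Bigl(1-\frac1{|\calM|}\Bigr)U(0,a,b)
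\]
and
\[
u_1=\bar U(0,0),\qquad u_2=\bar U(1,0),\qquad u_3=\bar U(0,1),\qquad u_4=\bar U(1,1).
\]
For timid $U$, the largest of these values is $u_1$ and the smallest is $u_4$, both strictly.
For strictly timid $U$, we also have $u_2>u_3$.

\section{Protocols against a Timid Adversary}

\subsection{Protocol by Public Discussion}\label{sec:pd}

Let $k,\ell\ge1$ and $\calM=\bin^k$.
For a family $H$ of functions $h\colon\bin^k\to\bin^\ell$, define
\[
p=\max_{x\ne x',\ y}\ \Pr_{h\in H}\,[\,h(x)\oplus h(x')=y\,].
\]
Since $y$ has $2^\ell$ possible values, $p\ge2^{-\ell}$.
Equality holds for the family of all affine maps over $\F_2$, so $p$ can be made as small as we
wish. The pairwise independent families of~\cite{FKY} give each value of $(h(x),h(x'))$
probability at most $2^{1-2\ell}$. Summing over $h(x)$ shows that they have $p\le2^{1-\ell}$.

\paragraph{The SJST Protocol.}
Figure~\ref{fig:sjst} describes the protocol, including the DETECT announcements added
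in~\cite{FKY}. A channel whose pair arrives unaltered always passes the test in Step~3.

\begin{figure}[t]
\begin{framed}
\begin{enumerate}
\item On each channel $i$, $\calS$ sends an independent uniform pair
$(r_i,R_i)\in\bin^\ell\times\bin^k$.
\item For each $i$, $\calR$ obtains $(r_i',R_i')$, draws $h_i$ uniformly from $H$, and publishes
$h_i$ and the tag $T_i'=r_i'\oplus h_i(R_i')$.
If the pair is missing or malformed, $\calR$ instead publishes $T_i'=\bot$ and DETECT.
\item Channel $i$ \emph{passes} if $T_i'\neq\bot$ and $T_i'=r_i\oplus h_i(R_i)$.
$\calS$ publishes the set $P$ of passing channels and $c=m\oplus\bigoplus_{i\in P}R_i$.
If some channel does not pass, $\calS$ also publishes DETECT.
\item $\calR$ outputs $M_R=c\oplus\bigoplus_{i\in P}R_i'$.
\end{enumerate}
\end{framed}
\caption{The SJST Protocol}\label{fig:sjst}
\end{figure}

We first dispose of privacy, and with it the bit $\guess$.

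\begin{lemma}\label{lem:priv}
If $t<n$, the SJST protocol has privacy against every $t$-adversary $\calA$.
Moreover, $u(\calA,U)=\E[w]$, where $w=\bar U(\suc,\detect)$.
\end{lemma}
\begin{proof}
Fix two messages $m,\tilde m$, the coins of $\calA$, and the hash functions.
Given the $n$ pairs, let $j$ be the first channel that $\calA$ leaves uncorrupted when $m$ is
sent. Now send $\tilde m$ instead, with $(r_j,R_j)$ replaced by
\[
\tilde R_j=R_j\oplus m\oplus\tilde m,\qquad
\tilde r_j=r_j\oplus h_j(R_j)\oplus h_j(\tilde R_j).
\]
The tags, $P$, and $c$ do not change, so neither does the view.
In particular $j$ is the same, and repeating the replacement undoes it.
It is thus a view-preserving bijection on the equally likely choices of pairs, which proves
privacy.

The view determines $M_A$ and $\detect$. It also determines $\suc$, because only altered channels
contribute to $M_R\oplus m=\bigoplus_{i\in P}(R_i\oplus R_i')$.
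Given the view, $m$ is uniform, so the conditional expectation of $U$ is $w$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1\le t<n$, let $U$ be timid, and put $C=\max\{u_1-u_4,\ t(u_3-u_4)\}$.
If $pC\le u_2-u_4$, then the SJST protocol is perfectly secure against a rational $t$-adversary
with utility function $U$. In particular, when $p\le2^{1-\ell}$, it suffices that
\[
\ell\ \ge\ 1+\log_2\frac{\max\{u_1-u_4,\ t(u_3-u_4)\}}{u_2-u_4}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:priv}, the protocol is perfect against the random guessing adversary, whose
utility is $u_2$. It remains to show that $\E[w]\le u_2$ for every $t$-adversary.

Condition on the first round, and let $s\le t$ be the number of pairs that were altered or
blocked. If $s=0$, then $w=u_2$.
Otherwise, let $X$ be the number of these $s$ channels that pass.
Such a channel passes only if its pair is well formed and
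$h_i(R_i)\oplus h_i(R_i')=r_i\oplus r_i'$.
This is impossible if $R_i'=R_i$. If $R_i'\ne R_i$, it has probability at most $p$, since $h_i$
is drawn after the first round. Hence $\E[X]\le ps$. We claim that
\begin{equation}\label{eq:linear}
w\ \le\ u_4+C\cdot\frac Xs .
\end{equation}
\begin{itemize}
\item If $X=0$, every altered key is detected and discarded, so $w=u_4$.
\item If $0<X<s$, tampering is detected, so $w\le u_3\le u_4+C/t\le u_4+CX/s$.
\item If $X=s$, then $w\le u_1\le u_4+C$.
\end{itemize}
Taking expectations in~\eqref{eq:linear} gives $\E[w]\le u_4+pC\le u_2$.
\end{proof}

The proof uses no independence between $h_1,\dots,h_n$.
The receiver may therefore publish a single hash function and use it for all channels.

\subsection{Protocol against a Strictly Timid Adversary}\label{sec:strict}

This subsection is not used elsewhere.
It obtains the parameters of~\cite[Corollary~1]{FKY} directly, without going through robust
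secret sharing and without an upper bound on $n$.

Let $\F$ be the field with $2^\ell$ elements, let $d\ge1$ be odd, and let $\calM=\F^d$.
Following~\cite{CDFPW08}, put $f(m,x)=x^{d+2}+\sum_{i=1}^d m_ix^i$.
The sender draws $x\in\F$ uniformly, chooses $n$ uniform vectors in $\F^{d+2}$ subject to their
sum being $(m,x,f(m,x))$, and sends one on each channel.
The receiver adds them up to get $(m',x',y')$ and outputs $m'$ if $y'=f(m',x')$.
If this check fails, or a vector is missing or malformed, it outputs $\bot$ and announces DETECT.
There is no second round, so, as in the analysis of~\cite{FKY}, this verdict is not part of the
adversary's view.

\begin{theorem}\label{thm:strict}
Let $t<n$, let $U$ be strictly timid, and suppose that
\[
\delta:=\frac{d+1}{2^\ell}\ \le\ \frac{u_2-u_3}{u_1-u_3}.
\]
Then this one-round protocol, with the verdict hidden from the adversary, is perfectly secure
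against a rational $t$-adversary with utility function $U$.
\end{theorem}
\begin{proof}
Any $n-1$ of the vectors are jointly uniform, whatever $(m,x)$ is.
So the view is independent of $(m,x)$, and the protocol is perfect against the random guessing
adversary, whose utility is $u_2$.

Fix a view of any $t$-adversary. If a vector is missing or malformed, the conditional utility is
$u_3<u_2$. Otherwise the view determines the shift $(a,b,z)$ of the sum, and a zero shift yields
$u_2$. For a nonzero shift, fix $m$ as well, which fixes $g=\guess$.
The check succeeds exactly when $x$ is a root of $f(m+a,x+b)-f(m,x)-z$.
This polynomial in $x$ has degree at most $d+1$. It is nonzero: its coefficient of $x^{d+1}$ is
$(d+2)b=b$, and for $b=0$ it equals $\sum_i a_ix^i-z$.
Thus the check succeeds with probability at most $\delta$, and the expected payoff is at most
$\delta\,U(g,0,0)+(1-\delta)\,U(g,0,1)$.
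Averaging over $m$ gives $\delta u_1+(1-\delta)u_3\le u_2$.
\end{proof}

\section{Impossibility Result for Short Hash Values}\label{sec:imp}

We return to the SJST protocol and show that the first term of $C$ is needed, whatever the value
of $t$.

\begin{theorem}\label{thm:nec}
Let $1\le t<n$ and let $U$ be timid. If the SJST protocol is perfectly secure against a rational
$t$-adversary with utility function $U$, then $p(u_1-u_4)\le u_2-u_4$.
\end{theorem}
\begin{proof}
The adversary $\calB$ of Definition~\ref{def:sec} always has $\suc=1$, so its utility is at most
$u_2$ by Lemma~\ref{lem:priv}.
Take $x,x',y$ attaining the maximum that defines $p$.
Let $\calA$ deliver $(r_1\oplus y,x')$ on channel $1$ if $R_1=x$, and alter nothing otherwise.
When it tampers, the forgery passes with probability $p$, giving $w=u_1$, and is otherwise
discarded, giving $w=u_4$. Therefore
\[
u(\calA,U)=(1-2^{-k})\,u_2+2^{-k}\bigl(u_4+p(u_1-u_4)\bigr),
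\]
and $u(\calA,U)\le u_2$ is the stated inequality.
\end{proof}

\paragraph{A Counterexample to Condition~\eqref{eq:old}.}
Let $n=3$, $t=2$, $\ell=3$, and $\alpha=1$.
Let $U$ ignore $\guess$ and have $(u_1,u_2,u_3,u_4)=(17,2,1,0)$, so that it is even strictly
timid. The two terms in~\eqref{eq:old} equal $2$ and $3$, and the condition holds.
However, every hash family has $p\ge1/8$, and hence
\[
p(u_1-u_4)\ \ge\ 17/8\ >\ 2\ =\ u_2-u_4 .
\]
By Theorem~\ref{thm:nec}, the protocol is not secure.

\medskip
The attack on one channel is the only obstruction to~\cite[Theorem~4]{FKY}.

\begin{corollary}\label{cor:full}
Let $1\le t<n$, let $U$ be timid, and suppose that $p\le2^{1-\ell}$ and that~\eqref{eq:old}
holds for some $\alpha\in(0,u_2-u_4)$.
Then the SJST protocol is perfectly secure against a rational $t$-adversary with utility
function $U$ if and only if $p(u_1-u_4)\le u_2-u_4$.
This inequality is automatic if~\eqref{eq:old} holds with the factor $1/t$ deleted, and in
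particular if $t=1$.
\end{corollary}
\begin{proof}
The first term of~\eqref{eq:old} gives $pt(u_3-u_4)\le u_2-u_4-\alpha$.
The equivalence now follows from Theorems~\ref{thm:main} and~\ref{thm:nec}.
Without the factor $1/t$, the second term gives $p(u_1-u_3)\le\alpha$.
Adding this to $p(u_3-u_4)\le u_2-u_4-\alpha$ proves the last claim.
\end{proof}

The second term of $C$ can also be necessary when all channels share one hash function.
Let $k=\ell$ and $2\le t\le2^\ell$, and let $h(R)=aR+b$ with $a,b$ uniform in the field with
$2^\ell$ elements, so that $p=2^{-\ell}$.
Suppose the adversary adds $(y_i,1)$ to $(r_i,R_i)$ on $t$ channels, with distinct $y_i$.
Then channel $i$ passes exactly when $a=y_i$, and the utility is $u_4+pt(u_3-u_4)$.
The proof of Theorem~\ref{thm:nec} applies unchanged, so~\eqref{eq:new} is necessary and
sufficient for this instance.

\section{SMT against Multiple Rational Adversaries}\label{sec:mult}

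Suppose now that adversaries $1,\dots,\lambda$ hold disjoint sets of channels, adversary $j$ at
most $t_j$ of them. The sets may cover all $n$ channels.
Each adversary has its own view and its own bit $\guess_j$.
The SJST protocol announces ``DETECT at $i$'' for each channel $i$ that does not pass, and this
sets $\detect_j=1$ for the holder $j$ of that channel.
The payoff of $j$ may depend on $\suc$ and on the bits of all adversaries.
We assume that it is strictly decreasing in $\suc$ and in $\detect_j$ when the other bits are
fixed, which holds for the timid utilities of~\cite[Section~6]{FKY}.
Perfect security means that there is a Nash equilibrium in which the protocol is reliable and
has privacy against each adversary.

Let $U_j(\guess_j,\suc,\detect_j)$ be the expected payoff of $j$ when no other adversary is
detected and the other guessing bits are independent, each equal to $1$ with probability
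$1/|\calM|$. This is a timid utility function in the sense of Section~\ref{sec:game}.

\begin{theorem}\label{thm:mult}
Suppose that, for every $j$, we have $1\le t_j<n$ and condition~\eqref{eq:new} holds for $t_j$
and $U_j$. Then the SJST protocol is perfectly secure against these adversaries.
\end{theorem}
\begin{proof}
Let every adversary be random guessing. Nothing is altered, so the protocol is reliable, and
Lemma~\ref{lem:priv} gives privacy against each of them.
If $j$ alone deviates, the channels of the others still pass, and their guesses are still
uniform and independent of everything else.
Hence $j$ is playing the game of Section~\ref{sec:game} with utility function $U_j$.
By the proof of Theorem~\ref{thm:main}, it gains nothing.
\end{proof}

By the calculation in Corollary~\ref{cor:full}, this yields~\cite[Theorem~8]{FKY} with the same
correction, the deletion of the factor $1/t$.

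\section{Conclusions}\label{sec:concl}

For $t<n$ and a public channel, the security of the SJST protocol against timid adversaries
follows from its privacy and the linear bound~\eqref{eq:linear}.
The resulting condition~\eqref{eq:new} corrects the original hash length and covers every case
in which the original statement holds.
It is also necessary whenever $t(u_3-u_4)\le u_1-u_4$.
The bound may be useful for other protocols that test each forgery separately and recover once
all forgeries have been caught.

\begin{thebibliography}{99}

\bibitem{AL10}
Y.~Aumann and Y.~Lindell.
Security against covert adversaries: Efficient protocols for realistic adversaries.
\emph{J. Cryptology}, 23(2), 2010.

\bibitem{CDFPW08}
R.~Cramer, Y.~Dodis, S.~Fehr, C.~Padr\'o, and D.~Wichs.
Detection of algebraic manipulation with applications to robust secret sharing and fuzzy
extractors. In \emph{EUROCRYPT}, 2008.

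\bibitem{DDWY93}
D.~Dolev, C.~Dwork, O.~Waarts, and M.~Yung.
Perfectly secure message transmission. \emph{J. ACM}, 40(1), 1993.

\bibitem{FW00}
M.~Franklin and R.~N. Wright.
Secure communication in minimal connectivity models. \emph{J. Cryptology}, 13(1), 2000.

\bibitem{FK17}
M.~Fujita and T.~Koshiba.
Perfectly secure message transmission scheme against rational adversaries.
Cryptology ePrint Archive, Paper 2017/309.

\bibitem{FKY}
M.~Fujita, T.~Koshiba, and K.~Yasunaga.
Perfectly secure message transmission against rational adversaries.
arXiv:2009.07513, 2020; version dated December 30, 2021.

\bibitem{FYK18}
M.~Fujita, K.~Yasunaga, and T.~Koshiba.
Perfectly secure message transmission against rational timid adversaries.
In \emph{GameSec}, 2018.

\bibitem{GO08}
J.~A. Garay and R.~Ostrovsky.
Almost-everywhere secure computation. In \emph{EUROCRYPT}, 2008.

\bibitem{GKTZ12}
A.~Groce, J.~Katz, A.~Thiruvengadam, and V.~Zikas.
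Byzantine agreement with a rational adversary. In \emph{ICALP}, 2012.

\bibitem{HT04}
J.~Y. Halpern and V.~Teague.
Rational secret sharing and multiparty computation. In \emph{STOC}, 2004.

\bibitem{SJST11}
H.~Shi, S.~Jiang, R.~Safavi-Naini, and M.~A. Tuhin.
On optimal secure message transmission by public discussion.
\emph{IEEE Trans. Inf. Theory}, 57(1), 2011.

\bibitem{WC81}
M.~N. Wegman and J.~L. Carter.
New hash functions and their use in authentication and set equality.
\emph{J. Comput. Syst. Sci.}, 22(3), 1981.

\bibitem{YY23}
K.~Yamashita and K.~Yasunaga.
Rational broadcast protocols against timid adversaries.
In \emph{GameSec}, 2023. Cryptology ePrint Archive, Paper 2023/1479.

\bibitem{YK19}
K.~Yasunaga and T.~Koshiba.
Perfectly secure message transmission against independent rational adversaries.
In \emph{GameSec}, 2019.

\end{thebibliography}

\end{document}
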